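\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\thr}{\operatorname{th}}

\title{The Price of Polynomial Mixing in Average-Reward Reinforcement Learning:\\ Minimax Rates via Thresholded Multi-Level Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for average-reward policy gradient methods usually require a finite mixing time, even when the algorithm does not need to know it. A finite mixing time forces exponential decay, so these rates do not cover environments that approach stationarity at a polynomial rate $t^{-\beta}$. We determine the minimax exponent of policy optimization in such environments. For every $\beta>1/2$, finding a policy with gradient norm at most $\eps$ from one trajectory takes $\eps^{-e(\beta)+o(1)}$ samples, where
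\[
e(\beta)=\max\Big\{2+\frac{4}{2\beta-1},\ 3+\frac{3}{2\beta}\Big\}.
\]
For $\beta\le1/2$ no polynomial number of samples suffices. The exponent changes regime at $\beta=3/2$, which is also exactly where the classical $\eps^{-4}$ complexity becomes attainable. The upper bound is dimension-free and uses no knowledge of the mixing rate. It comes from a nonlinear multi-level estimator that assigns credit over a long horizon only for large reward fluctuations. The lower bound holds for every learner that observes states, actions and rewards.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a continuing environment has to work with one dependent stream of data. How much that stream reveals about a policy depends on how quickly the environment forgets its past. Most analyses of average-reward policy optimization assume that it forgets exponentially fast \cite{wu,chen,ganesh}. This fails in simple systems. A stable queue with heavy-tailed arrivals, for instance, has occasional very long busy periods and converges only polynomially.

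Suttle et al.\ \cite{suttle} set the goal of optimizing policies beyond exponentially fast mixing and without a mixing-time oracle. Their multi-level actor-critic (MAC) removes the oracle from the step size. Its guarantee, however, is stated in terms of a worst-case mixing time $\tau_{mix}$, which is infinite for a chain that converges only polynomially. This leaves a basic question open. \emph{How many samples does policy optimization need under polynomial mixing, and can this number be attained without knowing the rate?}

We answer both parts, up to a subpolynomial factor. Table~\ref{tab} compares the answer with earlier results.

\begin{table}[h]
\centering\small
\caption{Samples needed for $\norm{\nabla J}\le\eps$. Bounds stated for the squared norm have been converted. The first three rows also have an additive critic approximation error.}\label{tab}
\vspace{2mm}
\begin{tabular}{|c|c|c|c|}\hline
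Reference & Data & Upper bound & Lower bound\\\hline
\cite{wu} & exponential mixing & $\tilde O(\eps^{-5})$ & --\\\hline
\cite{chen} & exponential mixing & $\tilde O(\eps^{-4})$ & --\\\hline
\cite{suttle} & finite, unknown $\tau_{mix}$ & $\tilde O(\tau_{mix}^2\eps^{-4})$ & --\\\hline
\cite{paczolay} & independent episodes & $O(\eps^{-3})$ & $\Omega(\eps^{-3})$, black-box model\\\hline
\textbf{This work} & rate $t^{-\beta}$, unknown $\beta$ & $\tilde O(\eps^{-e(\beta)})$ & $\eps^{-e(\beta)+o(1)}$, all learners\\\hline
\end{tabular}
\end{table}

The contributions are as follows.
\begin{itemize}
\item We introduce Thresholded Multi-level Policy Gradient (TMPG). From $n$ steps of one trajectory it attains $\E\norm{\nabla J}=\tilde O(n^{-1/e(\beta)})$, simultaneously for all $\beta>1/2$. It needs no resets, critic features or smoothness assumption on $J$ (Theorem~\ref{thm:upper}).
\item We prove that no learner has a better exponent, even with a known policy class, finitely many actions and arbitrary exploration (Theorem~\ref{thm:lower}).
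\item The proofs identify two different obstacles. Below $\beta=3/2$, the learner must wait for rare long excursions. Above it, the harder task is to detect excursions whose effect on the reward is hidden in ordinary noise.
\end{itemize}

\subsection{Related Works}

\textbf{Multi-level methods.} Multi-level Monte Carlo (MLMC) \cite{giles} was used by Dorfman and Levy \cite{dorfman} to adapt to an unknown mixing time. It was brought to actor-critic in \cite{suttle} and analyzed for global convergence in \cite{patel}. These estimators are linear in the rewards and assume a finite mixing time.

\textbf{Polynomial mixing.} Slowly mixing data have been studied for convex optimization \cite{duchi} and for TD(0) with $\beta>1$ \cite{sridhar}. There the law of the data does not depend on the iterate. For parameter-dependent chains, differentiability of stationary expectations is studied in \cite{rhee}, and likelihood ratio estimation under geometric ergodicity in \cite{glynn}. We know of no earlier minimax rate for policy optimization under polynomial ergodicity.

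\textbf{Policy gradient.} We use the recursive variance reduction of \cite{sarah,spider}. It gives $\eps^{-3}$ complexity in episodic RL \cite{xu,zhang,paczolay}, and the idea of controlling importance weights by short steps appears in \cite{zhang}. Variance reduction for the average reward with a known finite mixing time is developed in \cite{ganesh}.

\textbf{Lower bounds.} The bounds of \cite{carmon,arjevani} concern derivative oracles. Those of \cite{paczolay} hide states and actions from the learner and, as noted there, do not apply to observed trajectories. An $\Omega(\eps^{-2})$ bound for observed trajectories, for the discounted optimality gap, is given in \cite{cesani}. We borrow sequentially revealed secrets from \cite{carmon}, hidden paths in low dimension from \cite{vavasis,bubeck}, and uninformative state labels from \cite{krish,sekhari}. Our construction must in addition spread the hard function over many time scales to respect the mixing rate.

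\section{Problem Formulation}

Consider a Markov decision process (MDP) with a countable state space, a finite action space, rewards $r(s,a)\in[0,1]$ and initial law $\nu_0$. A policy $\pi_\theta$, $\theta\in\R^D$, induces a state kernel $P_\theta$. We write $\E_{\theta,\nu}$ for expectation under $\pi_\theta$ started from $\nu$, and $r_t=r(s_t,a_t)$. The objective is
\[
J(\theta)=\lim_{T\to\infty}\frac1T\sum_{t<T}\E_{\theta,\nu_0}[r_t].
\]
A learner knows the policy class but not the transitions or the reward function. It acts for $n$ consecutive steps, observes states and rewards, and outputs $\hat\theta$. Its error is $\norm{\nabla J(\hat\theta)}$.

\subsection{Decay Rates of Mixing}

\begin{definition}[Polynomial ergodicity]\label{def}
The MDP and policy class are \emph{$(\beta,v)$-ergodic} if every $P_\theta$ has a stationary law $\mu_\theta$ and there is a finite function $V\ge0$ such that:
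\begin{enumerate}
\item[(i)] $\norm{P_\theta^t(s,\cdot)-\mu_\theta}_{TV}\le V(s)\,t^{-\beta}$ for all $\theta$, $s$ and $t\ge1$;
\item[(ii)] $\E V(s_t)\le v$ for all $t$, whenever $s_0\sim\nu_0$ and each action is drawn from a policy in the class, chosen as a function of the past and of independent randomness.
\end{enumerate}
\end{definition}

Condition (i) is the usual conclusion of a polynomial drift condition \cite{jarner}. Condition (ii) says that switching between policies does not destabilize the system.

\textbf{Limitations of the mixing time.} If the worst-case distance to stationarity is at most $1/4$ at time $\tau_{mix}$, then it is at most $2^{-\lfloor t/\tau_{mix}\rfloor}$ at time $t$. The ergodicity coefficient condition of \cite{suttle} similarly implies exponential decay for each policy. Polynomial decay therefore needs an unbounded weight $V$. It also removes a standard tool: for $\beta\le1$, the series defining the differential value function need not converge.

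\section{Policy Gradient Method}

\subsection{Elements of the Estimator}

For $H$ a power of four, define the truncated objective
\[
J_H(\theta;\nu)=\E_{\theta,\nu}\Big[\frac1H\sum_{t=H}^{2H-1}r_t\Big].
\]
A \emph{block} consists of $2H$ consecutive steps. Let $R_0,\dots,R_7$ be the mean rewards in its eight windows of length $H/4$. Then $J_H$ is the mean of $\frac14\sum_{i=4}^7R_i$, and $J_{H/4}$ is the mean of $R_1$.

Put $\Lambda=\lceil\log n\rceil$. For a block sampled under an \emph{anchor} parameter $\vartheta$, let
\[
S_\theta=\sum_{t<2H}\nabla\log\pi_\theta(a_t|s_t),\qquad
Z_\theta=S_\theta\prod_{t<2H}\frac{\pi_\theta(a_t|s_t)}{\pi_\vartheta(a_t|s_t)},\qquad
\mathcal G=\{\norm{S_\vartheta}\le\Lambda\sqrt H\}.
\]
For every bounded function $Y$ of the block, $\nabla_\theta\E_{\theta,\nu}Y=\E_{\vartheta,\nu}[YZ_\theta]$.

\subsection{Thresholded Multi-level Policy Gradient}

MLMC would estimate the differences $\nabla J_H-\nabla J_{H/4}$. We first pass each centered window reward through the soft threshold $\thr_\delta(x)=\operatorname{sign}(x)(|x|-\delta)_+$. The discarded part is bounded by $\delta$, so its contribution to the difference is only about $\delta H^{1/2-\beta}$. The threshold can therefore grow with $H$. The retained part is rarely nonzero and has small variance.

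\textbf{Parameters.} Given $n$ and a value $\beta>1/2$, set $\eps=(\Lambda^6/n)^{1/e(\beta)}$. Let $H_*$ be the least power of four that is at least $\eps^{-2/(2\beta-1)}$. If $\beta>1$, let $H_0$ be the least power of four that is at least $\eps^{-1/\beta}$. If $\beta\le1$, let $H_0=H_*$. The levels are $H_\ell=4^\ell H_0$ for $0\le\ell\le L$, where $H_L=H_*$. The thresholds and variance proxies are
\[
\delta_0=0,\quad u_0=H_0^{(1-\beta)_+},\qquad
\delta_\ell=\Lambda^2\eps H_\ell^{\beta-1/2},\quad u_\ell=(\eps H_\ell^{\beta+1/2})^{1-\beta}\quad(\ell\ge1).
\]
The step size, number of iterations, epoch lengths and batch sizes are
\[
\alpha=\frac{\eps}{H_*},\quad T=\Big\lceil\frac{H_*}{\eps^2}\Big\rceil,\quad
q_\ell=2^{L-\ell}\Big\lfloor\frac{\sqrt{H_*}}{2\Lambda\eps}\Big\rfloor,\quad
m_\ell=\Big\lceil\frac{H_\ell u_\ell}{H_*\eps^2}\Big\rceil,\quad m'_\ell=\Big\lceil\frac{m_\ell}{q_\ell}\Big\rceil .
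\]

\textbf{Level estimator.} Level $\ell$ keeps an anchor $\vartheta_\ell$ and an average-reward estimate $\eta_\ell$. On a block of length $2H_\ell$, put
\[
Y^+=\frac14\sum_{i=4}^7\thr_{\delta_\ell}(R_i-\eta_\ell),\qquad Y^-=\thr_{\delta_\ell}(R_1-\eta_\ell).
\]
A \emph{segment} runs one policy for $3H_*$ steps. It discards the first $H_*$ steps and cuts the rest into $H_*/H_\ell$ blocks. A \emph{batch of size $m$} consists of $m$ new segments under $\vartheta_\ell$ and, if $\ell\ge1$, another $m$ under $\vartheta_{\ell-1}$. It defines
\begin{equation}\label{eq:G}
G_\ell(\theta)=\operatorname*{mean}_{\text{blocks under }\vartheta_\ell}\one_{\mathcal G}Y^+Z_\theta\ -\operatorname*{mean}_{\text{blocks under }\vartheta_{\ell-1}}\one_{\mathcal G}Y^-Z_\theta .
\end{equation}
Each block uses its own anchor in $\mathcal G$ and $Z_\theta$. The second term is absent for $\ell=0$.

\begin{algorithm}[h]
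\caption{Thresholded Multi-level Policy Gradient, TMPG$(n,\beta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\theta_0=0$.
\FOR{$t=0,\dots,T-1$}
\FOR{$\ell=0,\dots,L$}
\IF{$q_\ell$ divides $t$}
\STATE $\vartheta_\ell\gets\theta_t$. Run one segment under $\vartheta_\ell$ and let $\eta_\ell$ be $R_0$ of its first block.
\STATE Draw a batch of size $m_\ell$ and set $h^\ell\gets G_\ell(\theta_t)$.
\ELSE
\STATE Draw a batch of size $m'_\ell$ and set $h^\ell\gets h^\ell+G_\ell(\theta_t)-G_\ell(\theta_{t-1})$.
\ENDIF
\ENDFOR
\STATE $h_t\gets\sum_\ell h^\ell$ and $\theta_{t+1}\gets\theta_t+\alpha h_t/\norm{h_t}$, with $0/0=0$.
\ENDFOR
\STATE Return one of $\theta_0,\dots,\theta_{T-1}$ uniformly at random.
\end{algorithmic}
\end{algorithm}

\textbf{Removing knowledge of $\beta$.} \emph{Adaptive TMPG} has two phases, both on the same trajectory.
\begin{enumerate}
\item Run Algorithm~\ref{alg} for $\beta_i=1/2+i/\Lambda$, $1\le i\le\Lambda^2$. Skip any run whose deterministic schedule is undefined or longer than $n/(2\Lambda^2)$ steps.
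\item At each returned parameter, execute lines 5--6 at level $0$ with $H_0=H_*=H$ and batch size $\lfloor n/(\Lambda^3H)\rfloor$. Do this with $H$ the least power of four above $n^{1/2}$, and again with the least one above $n^{1/3}$. Call the results $h_A$ and $h_B$. The \emph{score} of the parameter is the point of $[\norm{h_A}-n^{-1/6},\norm{h_A}+n^{-1/6}]$ closest to $\norm{h_B}$. Output a parameter of least score.
\end{enumerate}

\section{Non-asymptotic Convergence Analysis}

We state the assumptions and two propositions, bound the actor and estimator errors, and then combine them. Proofs are in the appendix. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. Here $C$ depends only on $(\beta,v)$ and is locally bounded in $\beta>1/2$. Throughout, $n$ exceeds a constant of the same kind.

\subsection{Assumptions and Propositions}

\begin{assumption}\label{as:policy}
All $\pi_\theta(a|s)$ are positive, and $\theta\mapsto\nabla\log\pi_\theta(a|s)$ is $1$-Lipschitz and has norm at most $1$.
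\end{assumption}

These are the first two policy conditions of \cite{suttle}, after rescaling $\theta$.

\begin{assumption}\label{as:mix}
The MDP and policy class are $(\beta,v)$-ergodic with $\beta>1/2$.
\end{assumption}

Call $\nu$ \emph{admissible} if $\E_{\theta,\nu}V(s_t)\le v$ for all $\theta$ and $t\ge0$. The law $\nu_0$ is admissible. So is every $\mu_\vartheta$: run $\pi_\vartheta$ for a long time, switch to $\pi_\theta$, and apply Fatou's lemma to Definition~\ref{def}(ii).

\begin{proposition}[Bias]\label{prop:bias}
Let $w\ge2$ be even and $f:[0,1]\to[-a,a]$. Let $\Phi_i(\theta;\nu)$ be the $\E_{\theta,\nu}$-expectation of $f$ at the mean reward over $[iw,(i+1)w)$. For $1\le i,j\le7$ and admissible $\nu,\nu'$,
\[
\norm{\nabla\Phi_i(\theta;\nu)-\nabla\Phi_j(\theta;\nu')}\le Ca\,w^{1/2-\beta}\sqrt{\log w}.
\]
Consequently $J$ is continuously differentiable, $\norm{\nabla J}\le C$, and
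$\norm{\nabla J-\nabla J_H(\cdot\,;\nu)}\le CH^{1/2-\beta}\sqrt{\log H}$ for $H\ge4$.
\end{proposition}

\begin{proposition}[Fluctuations]\label{prop:tail}
Let $R$ be the mean of $w\le n$ consecutive rewards of the stationary chain under $\pi_\theta$. Then $\E(R-J(\theta))^2\le C\Lambda w^{-\min(\beta,1)}$. If $\beta>1$, $w\ge36$ and $\delta\ge\Lambda^2/(6\sqrt w)$, then
\[
\E\big(|R-J(\theta)|-\delta\big)_+^2\lesssim w^{-\beta}\delta^{1-\beta}.
\]
\end{proposition}

\subsection{Convergence of the Actor}

\begin{theorem}\label{thm:actor}
Under Assumptions~\ref{as:policy} and~\ref{as:mix}, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t<T}\E\norm{\nabla J(\theta_t)}\lesssim\eps+\max_{t<T}\E\norm{h_t-\nabla J(\theta_t)}.
\]
\end{theorem}

\subsection{Convergence of the Gradient Estimator}

\begin{theorem}\label{thm:est}
Under the same assumptions, $\E\norm{h_t-\nabla J(\theta_t)}\lesssim\eps$ for all $t<T$. Algorithm~\ref{alg} uses at most $C\Lambda^2\eps^{-e(\beta)}=Cn/\Lambda^4$ samples.
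\end{theorem}

\textbf{Remark.} The two anchors in \eqref{eq:G} take the place of resets. Level $\ell$ subtracts the objective of level $\ell-1$ from the same starting law $\mu_{\vartheta_{\ell-1}}$, so the errors due to starting laws cancel. With a single level and no threshold, our analysis would give the larger exponent $3+3/(2\beta-1)$ for $\beta>1$.

\subsection{Convergence Rate and Sample Complexity}

\begin{theorem}[Convergence rate]\label{thm:upper}
Under Assumptions~\ref{as:policy} and~\ref{as:mix}, adaptive TMPG uses at most $n$ samples and satisfies
\[
\E\norm{\nabla J(\hat\theta)}\le C(\log n)^C\,n^{-1/e(\beta)}.
\]
The constant depends only on $\beta$ and $v$. The algorithm uses neither of them, nor $V$.
\end{theorem}

\section{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\beta>1/2$ and $\gamma>0$. There is a state-independent policy class on a finite action set, satisfying Assumption~\ref{as:policy}, with the following property. For all large $n$ and every learner, which may choose its actions arbitrarily, some finite $(\beta,1)$-ergodic MDP has
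\[
\Pp\Big(\norm{\nabla J(\hat\theta)}\ge n^{-1/e(\beta)-\gamma}\Big)\ge\frac12 .
\]
\end{theorem}

Here is the idea, with small factors ignored. An excursion of length $H$ lets the environment read $\theta$ from the actions to precision $\rho=H^{-1/2}$. Such excursions may occupy a fraction $H^{-\beta}$ of the time. We hide all nearly stationary points behind $\rho^{-b}$ secret keys and keep the gradient above $\eps=\rho^{b-1}$ elsewhere. Each key has to be learned from a reward signal of size $\rho^b$.
\begin{itemize}
\item If an excursion shifts the reward by a constant, then $b=2\beta$. Each key costs a wait of $H^{1+\beta}$ steps, for a total of $\eps^{-2-4/(2\beta-1)}$.
\item If the shift is only $H^{-1/2}$, then $b=2\beta+1$ and the learner cannot tell when excursions occur. Each key costs $\rho^{-2b}$ steps, for a total of $\eps^{-3-3/(2\beta)}$.
\end{itemize}

\begin{corollary}\label{cor}
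Fix $v\ge1$. Let $N_\beta(\eps)$ be the least $n$ for which some learner has $\E\norm{\nabla J(\hat\theta)}\le\eps$ on all $(\beta,v)$-ergodic instances satisfying Assumption~\ref{as:policy}. For $\beta>1/2$,
\[
\lim_{\eps\to0}\frac{\log N_\beta(\eps)}{\log(1/\eps)}=e(\beta)=
\begin{cases}(4\beta+2)/(2\beta-1),&\beta\le3/2,\\ 3+3/(2\beta),&\beta\ge3/2.\end{cases}
\]
For $0<\beta\le1/2$ no polynomial bound holds, even on instances with differentiable $J$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the last claim, the class contains the hard instances for every $\beta'>1/2$, and $e(\beta')\to\infty$ as $\beta'\downarrow1/2$.
\end{proof}

\textbf{Remark.} We have $e(\beta)\le4$ exactly when $\beta\ge3/2$. So the accuracy exponent of \cite{suttle} remains attainable under polynomial mixing precisely in that range, and it can be improved whenever $\beta>3/2$.

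\section{Conclusions and Limitations}

Policy optimization has polynomial sample complexity under $t^{-\beta}$ mixing if and only if $\beta>1/2$. One algorithm attains the optimal exponent throughout this range.

The bounds match in the exponent, not up to logarithms, and the dimension of the hard policy class grows as $\gamma\to0$. The hard MDPs have very large state spaces and no informative features, so faster rates may be possible with an accurate critic. We treat stationarity rather than global optimality, do not optimize the dependence on $v$, and report no experiments.

\appendix

\section{Preliminaries}

A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. Under $\pi_\theta$, a sum $S$ of $j$ consecutive scores at $\theta$ is a martingale with increments of norm at most $1$. Hence $\E\norm S^2\le j$, and by \cite[Theorem 3.5]{pinelis},
\begin{equation}\label{eq:pin}
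\Pp(\norm S\ge x)\le2e^{-x^2/(2j)}.
\end{equation}

\begin{lemma}\label{lem:lr}
Let $H\le n$, and let $\theta,\theta'$ be within $1/(\Lambda\sqrt H)$ of $\vartheta$. On $\mathcal G$,
\[
\norm{Z_\theta}\lesssim\sqrt H,\qquad\norm{Z_\theta-Z_{\theta'}}\lesssim H\norm{\theta-\theta'}.
\]
For $|Y|\le1$ and any $\nu$, the difference $\nabla\E_{\theta,\nu}Y-\E_{\vartheta,\nu}[\one_{\mathcal G}YZ_\theta]$ is negligible.
\end{lemma}

\begin{proof}
On the ball, $\norm{S_\theta-S_\vartheta}\le2\sqrt H/\Lambda$. On $\mathcal G$ we therefore have $\norm{S_\theta}\le2\Lambda\sqrt H$ throughout the ball. Integrating, the likelihood ratio is at most $e^2$. Its gradient is $Z_\theta$, so it is $2e^2\Lambda\sqrt H$-Lipschitz. Since $S_\theta$ is $2H$-Lipschitz, both bounds follow.

The difference has norm at most $\E_{\theta,\nu}[\norm{S_\theta}\one_{\mathcal G^c}]\le2H\,\Pp_{\theta,\nu}(\norm{S_\theta}\ge\Lambda\sqrt H/2)\le4He^{-\Lambda^2/16}$.
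\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $F$ be $f$ evaluated at the window mean, and let $t_0=iw-w/2$. Then $\nabla\Phi_i=\E[FS']+\E[FS'']$, where $S'$ sums the scores before $t_0$, and $S''$ those from $t_0$ to the end of the window.

Let $\bar F$ be the stationary mean of $F$. Since $\E S'=0$, the Markov property gives
\[
\norm{\E[FS']}=\norm{\E[S'(\E[F|s_{t_0}]-\bar F)]}\le2a\,\E\big[\norm{S'}\min\{1,V(s_{t_0})(w/2)^{-\beta}\}\big].
\]
Split according to whether $\norm{S'}\le\sqrt{2t_0(\beta+1)\log w}$. Admissibility, \eqref{eq:pin} and $\norm{S'}\le7w$ bound the right side by $Caw^{1/2-\beta}\sqrt{\log w}$.

The function $s\mapsto\E[FS''|s_{t_0}=s]$ does not depend on $i$ or $\nu$, and has norm at most $a\sqrt{2w}$. The law of $s_{t_0}$ is within $v(w/2)^{-\beta}$ of $\mu_\theta$. So $\E[FS'']$ is within $Caw^{1/2-\beta}$ of a vector that does not depend on $i$ or $\nu$. This proves the first claim.

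Taking $f(x)=x$ and $w=H$ gives $\norm{\nabla J_{4H}-\nabla J_H}\le CH^{1/2-\beta}\sqrt{\log H}$. These bounds are summable over powers of four. Thus the continuous gradients $\nabla J_H$ converge uniformly, while $J_H\to J$ pointwise. The remaining claims follow, using $\norm{\nabla J_4}\le8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
In stationarity, $|\operatorname{Cov}(r_0,r_t)|\le v(t-1)^{-\beta}$ for $t\ge2$. Summing gives the first claim.

The second is a Fuk--Nagaev bound, proved by standard blocking (cf.\ \cite{rio}). We may assume $\delta\le1$. For $x\in[\delta,1]$, cut the window into pieces of length $j=\lceil wx/\Lambda^2\rceil\le2wx/\Lambda^2$, the last possibly shorter. The odd pieces are separated by gaps of length $j$. Their joint law is therefore within $(w/j+1)vj^{-\beta}\lesssim x^{-1}(wx)^{-\beta}$ of the product of their marginals. The same holds for the even pieces.

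The centered reward sums of the pieces are bounded by $j$, and their variances add up to at most $C\Lambda w$. For independent pieces, Bernstein's inequality bounds the probability of a deviation $wx/2$ by
\[
2\exp\Big(-\frac{c\,w^2x^2}{\Lambda w+jwx}\Big)\le2e^{-c'\Lambda^2},
\]
which is negligible. Hence $\Pp(|R-J|>x)\lesssim x^{-1}(wx)^{-\beta}$. Multiply by $2x$ and integrate over $[\delta,1]$, using $\int_\delta^1x^{-\beta}dx\le\delta^{1-\beta}\log(1/\delta)$.
\end{proof}

\section{Convergence Analysis of Actor}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Let $J_*=J_{H_*}(\cdot\,;\nu_0)$, which takes values in $[0,1]$. By Proposition~\ref{prop:bias}, $\norm{\nabla J-\nabla J_*}\lesssim\eps$. By Lemma~\ref{lem:lr} with anchor $\theta_t$, the gradient $\nabla J_*$ varies by $\lesssim H_*\alpha=\eps$ along one step. Also $\langle g,h/\norm h\rangle\ge\norm g-2\norm{h-g}$ for all $g,h$. Therefore
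\[
J_*(\theta_{t+1})-J_*(\theta_t)\ge\alpha\big(\norm{\nabla J(\theta_t)}-2\norm{h_t-\nabla J(\theta_t)}-C\Lambda^C\eps\big).
\]
Sum over $t$ and use $\alpha T\ge1/\eps$.
\end{proof}

\section{Average Reward Tracking and Estimator Error Analyses}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Fix $t$. An \emph{epoch} of level $\ell$ is the period between consecutive multiples of $q_\ell$. Since $q_{\ell-1}=2q_\ell$, the quantities $\vartheta_\ell,\vartheta_{\ell-1},\eta_\ell$ are constant during the epoch containing $t$. Since
\begin{equation}\label{eq:radius}
q_\ell\alpha\le\frac1{2\Lambda\sqrt{H_\ell}},
\end{equation}
all iterates of that epoch are within $1/(\Lambda\sqrt{H_\ell})$ of both anchors. So Lemma~\ref{lem:lr} applies.

\textbf{Bias.} With the anchors and $\eta_\ell$ held fixed, let
\[
f_\ell(\theta)=\E_{\theta,\mu_{\vartheta_\ell}}Y^+-\one_{\{\ell\ge1\}}\E_{\theta,\mu_{\vartheta_{\ell-1}}}Y^-.
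\]
Then $\nabla f_0=\nabla J_{H_0}(\cdot\,;\mu_{\vartheta_0})$. For $\ell\ge1$, apply Proposition~\ref{prop:bias} with $w=H_\ell/4$ to the function $x-\eta_\ell-\thr_{\delta_\ell}(x-\eta_\ell)$, which is bounded by $\delta_\ell$. This gives
\[
\big\lVert\nabla f_\ell-\nabla J_{H_\ell}(\cdot\,;\mu_{\vartheta_\ell})+\nabla J_{H_{\ell-1}}(\cdot\,;\mu_{\vartheta_{\ell-1}})\big\rVert\lesssim\delta_\ell H_\ell^{1/2-\beta}\lesssim\eps.
\]
The sum over the $L+1\le C\Lambda$ levels telescopes. Hence $\norm{\sum_\ell\nabla f_\ell(\theta_t)-\nabla J(\theta_t)}\lesssim\eps$ always. It remains to show $\E\norm{h^\ell-\nabla f_\ell(\theta_t)}\lesssim\eps$. We drop the index $\ell$ from $H,u,\delta,q,m,m'$.

\textbf{Coupling.} A segment that starts in state $s$ is, after its discarded part, within $V(s)H_*^{-\beta}$ of stationarity. On an enlarged probability space, attach to each segment an \emph{ideal} copy by maximal coupling. Given the enlarged past, the copy is exactly stationary under its anchor. Segments start at deterministic times, so Definition~\ref{def}(ii) shows that each copy differs from its original with probability at most $vH_*^{-\beta}$.

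Let $\tilde h^\ell$ be computed from the ideal batches, using the actual iterates, anchors and $\eta_\ell$. Block terms have norm at most $a$, where $a\lesssim\sqrt H$ in line 6 and $a\lesssim H\alpha$ in line 8. By \eqref{eq:radius},
\begin{equation}\label{eq:couple}
\E\norm{h^\ell-\tilde h^\ell}\lesssim(\sqrt H+qH\alpha)H_*^{-\beta}\lesssim H_*^{1/2-\beta}\le\eps.
\end{equation}

\textbf{Reward tracking.} For $\ell\ge1$ we have $\beta>1$ and $\eps H^\beta\ge1$, so $\delta\ge\Lambda^2/\sqrt H$. Also $|J(\vartheta_\ell)-J(\vartheta_{\ell-1})|\le C/(\Lambda\sqrt H)\le\delta/3$. Thus at every level, and for each anchor $\vartheta$ used there,
\[
|\thr_\delta(R_i-\eta_\ell)|\le(|R_i-J(\vartheta)|-\delta/3)_++\zeta,\qquad\zeta=(|\eta_\ell-J(\vartheta_\ell)|-\delta/3)_+ .
\]
By Proposition~\ref{prop:tail}, the first term has stationary second moment $\lesssim u/H$. Moreover $H^{-\beta}\le Cu/H$. This is immediate for $\ell=0$, and follows from $\eps H^{\beta-1/2}\le C$ for $\ell\ge1$. Coupling the segment that produced $\eta_\ell$ now gives
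\[
\E\zeta^2\lesssim u/H+H_*^{-\beta}\lesssim u/H .
\]

\textbf{Variance.} Condition on the past of an ideal segment. Each block term has second moment $\lesssim a^2(u/H+\zeta^2)$. Two centered terms that are $j\ge2$ blocks apart have expected inner product at most $4a^2v(2H(j-1))^{-\beta}$. If $\beta>1$, these bounds sum to $\lesssim a^2H^{-\beta}$. If $\beta\le1$, the segment has only one block. So the mean of its $H_*/H$ blocks has expected conditional variance $\lesssim a^2u/H_*$.

By Lemma~\ref{lem:lr}, the conditional means of the ideal updates telescope to $\nabla f_\ell(\theta_t)$, up to a negligible error. What remains of $\tilde h^\ell$ is a sum of martingale differences, one per segment. Its second moment is
\begin{equation}\label{eq:var}
\lesssim\Big(\frac Hm+\frac{qH^2\alpha^2}{m'}\Big)\frac u{H_*}\le(1+q^2\alpha^2H)\frac{Hu}{mH_*}\lesssim\eps^2 .
\end{equation}
Together with \eqref{eq:couple}, this proves the error bound.

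\textbf{Sample count.} We have $q_\ell\le T$ and $T/q_\ell\le C\Lambda\sqrt{H_\ell}/\eps$. Level $\ell$ therefore uses at most
\[
CH_*\Big(T+\frac{Tm_\ell}{q_\ell}\Big)\le C\Big(\frac{H_*^2}{\eps^2}+\Lambda\frac{H_\ell^{3/2}u_\ell}{\eps^3}\Big)
\]
samples. If $\beta\le1$, then $H_0^{3/2}u_0=H_*^{5/2-\beta}\le\eps H_*^2$.

If $\beta>1$, then $H_0^{3/2}u_0=H_0^{3/2}\le C\eps^{-3/(2\beta)}$. For the other levels, $H^{3/2}(\eps H^{\beta+1/2})^{1-\beta}$ is monotone in $H$. It is at most $H_0^{3/2}$ at $H=H_0$, and at most $H_*^{5/2-\beta}\le\eps H_*^2$ at $H=H_*$.

Since $H_*^2/\eps^2\le C\eps^{-2-4/(2\beta-1)}$, every level costs at most $C\Lambda\eps^{-e(\beta)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Put $\eps_n=n^{-1/e(\beta)}$. Some grid value $\beta_i$ lies in $(\beta-1/\Lambda,\beta]$. Assumption~\ref{as:mix} holds with $\beta_i$, and $n^{-1/e(\beta_i)}\le C\eps_n$. The preceding proofs apply to a run begun at any deterministic time. So this run is not skipped, and its output has expected gradient norm $\lesssim\eps_n$.

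There are at most $\Lambda^2$ candidates. It therefore suffices to show that each score estimates the gradient norm at its candidate with expected error $\lesssim\eps_n$. The second phase uses $O(n/\Lambda)$ samples, so the total is at most $n$.

Apply the level-$0$ argument of Appendix~\ref{app:est} with one block per segment. The estimate with horizon $H$ has error $X+X'$, where
\[
\E\norm X\lesssim H^{1/2-\beta},\qquad\E\norm{X'}^2\lesssim H^{2-\min(\beta,1)}/n .
\]
Let $\Delta_A,\Delta_B$ be the norms of the errors of $h_A,h_B$. We use $\eps_n\ge n^{-(2\beta-1)/(4\beta+2)}$ and $\eps_n\ge n^{-1/3}$. For $h_A$ we always have $\E\norm X\lesssim n^{-(2\beta-1)/4}\le\eps_n$.

Suppose $\beta\le1$. The error of the score is at most $\Delta_A+n^{-1/6}$, and $n^{-1/6}\le\eps_n$. Also $\E\norm{X'}\lesssim n^{-\beta/4}\le\eps_n$, because $4\beta^2-6\beta+4>0$.

Suppose $\beta>1$. The error of the score is at most $\Delta_B+(\Delta_A-n^{-1/6})_+$. Here
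\[
\E\Delta_B\lesssim n^{-(2\beta-1)/6}+n^{-1/3}\lesssim\eps_n,\qquad
\E(\Delta_A-n^{-1/6})_+\le\E\norm X+n^{1/6}\E\norm{X'}^2\lesssim\eps_n+n^{-1/3}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Notation in this appendix is local. Set $b=2\beta$ if $\beta\le3/2$, and $b=2\beta+1$ otherwise. Then $b>1$, and $(b-1)e(\beta)$ equals $2b+2$ and $3b$ respectively. Fix an integer $k>(2\beta+9)/\gamma$, and put $m=6k$ and $K=k+16$. Let $M$ be the least integer such that $\rho=M^{-k/b}$ satisfies
\begin{equation}\label{eq:M}
n\rho^{(b-1)e(\beta)}\le1/10 .
\end{equation}
Constants may depend on $\beta$ and $k$, but not on $M$, which is large. Since $2b\le(b-1)e(\beta)\le4b$,
\begin{equation}\label{eq:sizes}
n\le M^{4k},\qquad M\le Cn^{1/(2k)},\qquad\rho^{b-1}\ge cn^{-1/e(\beta)} .
\end{equation}
We build a function whose nearly stationary points are hidden, realize it as an average reward, and bound the information that a learner can collect.

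\subsection{Nested Locks}

The \emph{inward slope} of a function $f$ at $w$ in coordinate $c$ is $|\partial_cf|$ if $|w_c|\le1$, and $(-\operatorname{sign}(w_c)\partial_cf)_+$ otherwise. It does not decrease when we add an even function of $w_c$ that is constant on $[-1,1]$ and nonincreasing in $|w_c|$.

Let $g(z)=\exp(-\norm z^2/(1-\norm z^2))$ for $\norm z<1$, and $g(z)=0$ otherwise. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'\le2$. Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $\Gamma'\le C\sqrt\Gamma$. Define a partition of unity by
\[
\varphi_1(u)=1-\Gamma(u-1),\quad\varphi_j(u)=\Gamma(u-j+1)-\Gamma(u-j)\ \ (2\le j\le M),\quad\varphi_{M+1}(u)=\Gamma(u-M).
\]

A \emph{lock} is a pair of functions $(A,\lambda)$ with an ordered list of \emph{keys}. A lock of depth $0$ has no coordinates and no keys, and $(A,\lambda)=(0,1)$. A lock of depth $\ell$ is built from $M$ locks $(A_j,\lambda_j)$ of depth $\ell-1$ and $M$ new keys $\sigma_j\in[-\frac12,\frac12]^m$, as follows.

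Its coordinates are a scalar $x$ and four registers $(y^i,w^i)$, indexed modulo $4$. Here $y^i\in\R^m$, and $w^i$ is a coordinate vector for depth $\ell-1$. The coordinates $x$ and $y^i$ have \emph{rank} $1$. A coordinate of rank $j$ within $w^i$ has rank $j+1$. Put $u=2Mx$, $Q=60M$, and
\[
g_j=g(M(y^j-\sigma_j)),\qquad\psi_j=e^{-\norm{y^j-\sigma_j}^2},\qquad g_0=1,\quad\psi_0=\psi_{-1}=0 .
\]
We call $g_j$ the \emph{gate} and $\psi_j$ the \emph{hint} of $\sigma_j$. Define
\begin{gather}
B_j=A_j(w^j)+\lambda_j(w^j)\psi_j+\psi_{j-2}\quad(j\le M),\qquad B_{M+1}=\psi_{M-1},\notag\\
A=\frac1Q\Big[-u+\sum_{j=1}^{M+1}\varphi_j(u)\,g_{j-1}\,(12u+B_j)\Big],\qquad\lambda=\varphi_{M+1}(u)\,g_M .\label{eq:lock}
\end{gather}
The key list consists of the keys of the first sublock, then $\sigma_1$, the keys of the second sublock, then $\sigma_2$, and so on. Keys introduced at depth $1$ are \emph{leaves}. By induction, $|A|\le1$ and $0\le\lambda\le1$ when all coordinates lie in $[-2,2]$.

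\begin{lemma}\label{lem:lock}
Consider a lock of depth at most $k$, a number $a\in[0,1]$, and a point with all coordinates in $[-2,2]$. Suppose that for every $i$, the inward slopes of $A+a\lambda$ in the coordinates of rank $i$ are at most $M^{-7}(24Q)^{-i}$. Then $\lambda\ge1/2$ at that point.
\end{lemma}

\begin{proof}
We use induction on the depth. Depth $0$ is trivial. The function $U=Q(A+a\lambda)$ is the bracket in \eqref{eq:lock} with $B_{M+1}$ increased by $aQ$. Its inward slopes in rank $1$ are at most $M^{-7}$. If $u\le1$, then $\partial_uU=11$, which is impossible. So $u>1$.

Call $i$ \emph{pinned} if $g_i\ge1-M^{-2}$; thus $0$ is pinned. At the given $u$, the function $U$ involves at most four consecutive indices, and these use distinct registers. Gates and hints have nonnegative coefficients. Hence, for each index $i$ involved, $\nabla_{y^i}U=-\xi(y^i-\sigma_i)$ with $\xi\ge0$, and this vector points inward. Suppose that
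\begin{equation}\label{eq:pinned}
\varphi_{i+1}g_i\ge M^{-3},\quad\text{or}\quad\psi_i\text{ has coefficient at least }M^{-3}\text{ in }U.
\end{equation}
Then $\xi\ge cM^{-3}$, so $\norm{y^i-\sigma_i}\le CM^{-4}$ and $i$ is pinned.

Suppose $u\in[j,j+1]$ with $1\le j\le M$. Then $|x|\le1$, so $|\partial_uU|\le M^{-7}$. On the other hand,
\[
\partial_uU=-1+12(\varphi_jg_{j-1}+\varphi_{j+1}g_j)+\Gamma'(u-j)\big[g_j(12u+B_{j+1})-g_{j-1}(12u+B_j)\big].
\]
We have $B_{j+1}\ge-1$ and $B_j\le3$. If $j-1$ and $j$ are both pinned, this gives $\partial_uU\ge-1+12-8-O(1/M)$, a contradiction. There are three cases.
\begin{enumerate}
\item $\varphi_{j+1}g_j\ge M^{-3}$. This quantity multiplies the hint $\psi_{j-1}$ in $B_{j+1}$. So \eqref{eq:pinned} pins both $j$ and $j-1$.
\item $\varphi_jg_{j-1}\ge1/24$. Then $j-1$ is pinned. The register $w^j$ enters $U$ only through $\varphi_jg_{j-1}(A_j+\psi_j\lambda_j)$. So sublock $j$ satisfies the hypothesis with $a=\psi_j$, and $\lambda_j\ge1/2$. Now $\psi_j$ has coefficient at least $1/48$, and $j$ is pinned.
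\item Neither holds. Then $\Gamma'(u-j)g_j\le C\sqrt{\varphi_{j+1}g_j}\le CM^{-3/2}$. Since $12u+B_{j+1}\le CM$, we get $\partial_uU\le-1/2+O(M^{-1/2})$.
\end{enumerate}
Each case is impossible, so $u>M+1$. There $\partial_uU=-1+12g_M$, and a negative derivative points inward. Thus $g_M\ge1/24$. By \eqref{eq:pinned}, $M$ is pinned, and $\lambda=g_M\ge1/2$.
\end{proof}

From now on $(A,\lambda)$ has depth $k$, and $d$ is its number of coordinates, which depends only on $k$. Its keys are independent and uniform on $[-\frac12,\frac12]^m$. There are $N=M^k=\rho^{-b}$ leaves and at most $2N$ keys.

\subsection{A Periodic Multi-Scale Function}

\textbf{Layers.} Expand \eqref{eq:lock} recursively in the functions $A_j$. Let $A^{(i)}$ collect the terms with prefactor $Q^{-i}$, for $1\le i\le k$. From $A^{(k)}$, split off the terms arising from $\lambda_j\psi_j$ in the depth-$1$ locks, and call their sum $A^{(*)}$. Layer $i$ depends only on coordinates of rank at most $i+1$. Only a bounded number of its terms are nonzero near any point. So on $[-3,3]^d$ its derivatives of order $p$ are at most $C_pM^{1-i+p}$. We treat $A^{(*)}$ as a layer with $i=k$.

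\textbf{Rescaling.} Fix a smooth $\chi$ that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. Multiply layer $i$ by $\chi(w_c)$ for every coordinate $c$ of rank at most $i+1$. Then substitute $w_c=\xi_c/\rho_j$ in each coordinate of rank $j$, where $\rho_j=M^{-j/b}$. Assign layer $i$ the \emph{scale} $r=\rho_{\min(i+1,k)}$. In a coordinate of rank $j$, the layers together have derivative at most $CM^3\rho_j^{b-1}$.

Fix a smooth, even, compactly supported $\chi_0$ that equals $1$ on $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $\chi_0'<0$ on $[2,4]$. For every coordinate $c$, of rank $j$ say, and every $r\in\{\rho_j,2\rho_j,4\rho_j,\dots\}$ with $r\le2$, add the \emph{confining term} $M^4r^b\chi_0(\xi_c/r)$. Its scale is $r$.

Let $F(\xi)$ be the sum of all layers and confining terms. Since $b>1$, we have $\norm F_{C^1}\le CM^4$. We claim that
\begin{equation}\label{eq:F}
\xi\in[-2,2]^d\text{ and }\lambda(w)=0\quad\Longrightarrow\quad F\text{ has an inward slope of at least }M^{-8}\rho^{b-1}.
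\end{equation}
Suppose some coordinate of rank $j$ has $|w_c|>2$. Then one confining term has $|\xi_c|/r\in[2,4]$. It contributes inward slope at least $cM^4\rho_j^{b-1}$, which dominates the layers.

Otherwise, Lemma~\ref{lem:lock} with $a=0$ gives a coordinate, of rank $j$ say, in which $A$ has inward slope at least $cM^{-7}\rho_j^b$. The confining terms do not reduce it, so $|\partial_{\xi_c}F|\ge cM^{-7}\rho_j^{b-1}$. Since $|\xi_c|\le2\rho_1\le1$, this proves \eqref{eq:F}.

\textbf{Periodization.} A bounded objective also has approximate minima and saddles, and these must be hidden too. Let $D=2d$. Fix a smooth even function $\varpi$ with $\varpi(t+10)=-\varpi(t)$ that is constant on $[-1,1]$ and has $\varpi'<0$ on $(1,9)$. For each $z\in\{0,10\}^D$, choose a set $I_z$ of $d$ coordinates on which $z$ is constant. Put $\varsigma_z=1$ if that constant is $0$, and $\varsigma_z=-1$ otherwise. On $(\R/20\mathbb Z)^D$ define
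\[
\Psi(\theta)=\sum_{c=1}^D\varpi(\theta_c)+M^{-5}\sum_z\varsigma_z\,F\big((\theta-z)_{I_z}\big)\prod_{c=1}^D\chi(\theta_c-z_c),
\]
where differences are taken in $[-10,10)$.

The gate of each key reads a fixed group of $m$ coordinates of $w$. Say that $\theta$ \emph{hits} the key if $\theta\in z+[-3,3]^D$ for some $z$, and this group, evaluated at $\xi=(\theta-z)_{I_z}$, is at distance at most $1/M$ from the key. A fixed $\theta$ hits a uniform key with probability at most $(2/M)^m$. Moreover,
\begin{equation}\label{eq:Psi}
\norm{\nabla\Psi(\theta)}\ge M^{-13}\rho^{b-1}\quad\text{unless $\theta$ hits the last key.}
\end{equation}
Indeed, if some $\theta_c$ is at distance at least $2$ from $10\mathbb Z$, then $|\varpi'(\theta_c)|\ge c$, while the second sum has gradient $O(1/M)$. Otherwise $\theta\in z+(-2,2)^D$ for some $z$. As a function of $\xi$, the quantity $\varsigma_z\Psi$ is then $M^{-5}F(\xi)+\sum_c\varpi(\xi_c)$ plus a constant, and \eqref{eq:F} applies.

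\textbf{Pieces.} Write $\Psi=\sum_\nu\Psi_\nu$, with one piece for each layer, one for each confining term, and one of scale $1$ for $\sum_c\varpi(\theta_c)$. There are $W=O(\log M)$ pieces. Their scales satisfy $r_\nu\in[\rho,2]$, and
\begin{equation}\label{eq:pieces}
\norm{\nabla^p\Psi_\nu}_\infty\le C_p\,r_\nu^b\,(M/r_\nu)^p\qquad(p\ge0).
\end{equation}
The piece $\Psi_*$ that comes from $A^{(*)}$ has scale $\rho$.

Number the keys in their order. Let $\Psi_\nu^{[I]}$ be obtained by replacing the gates of all keys of index at least $I$ by zero.

\begin{lemma}\label{lem:chain}
(a) If $\theta$ hits no key of index at least $I$, then $\Psi_\nu^{[I]}=\Psi_\nu$ near $\theta$.
(b) $\Psi_\nu^{[I]}$ depends only on keys $1,\dots,I$. If key $I$ is a leaf and $\nu\ne*$, it depends only on keys $1,\dots,I-1$.
\end{lemma}

\begin{proof}
Part (a) follows from the supports of $g$ and $\chi$. For (b), a key $\sigma_j$ occurs in three ways. The first is its gate. The second is its hint in $B_{j+2}$, which is multiplied by the gate of the later key $\sigma_{j+1}$. Both vanish if the key has index at least $I$.

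The third is the term $\lambda_j\psi_j$. This is multiplied by the gate of the immediately preceding key, if there is one. For a key that is not a leaf, that gate is a factor of $\lambda_j$. For a leaf with $j\ge2$, it is $g_{j-1}$. For a leaf with $j=1$, it is $g_{j'-1}$ in the smallest enclosing lock in which the leaf belongs to a sublock $j'\ge2$. So this term vanishes for indices above $I$. For a leaf it belongs to $\Psi_*$.
\end{proof}

\subsection{Realization as a Polynomially Ergodic MDP}

\textbf{Policies.} Actions lie in $\{\pm1\}^{2D}$. In every state, $\pi_\theta$ draws independent coordinates with mean vector
\[
p(\theta)=\frac1{4D}\big(\cos(\pi\theta_c/10),\ \sin(\pi\theta_c/10)\big)_{c\le D}.
\]
Each coordinate of the score has magnitude at most $2/(3D)$. The Hessian of $\log\pi_\theta$ is diagonal, with entries of magnitude below $1$. So Assumption~\ref{as:policy} holds.

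\textbf{Reading the parameter.} For $p\in\R^{2D}$, let $\operatorname{ang}(p)$ be the parameter given by the angles of its $D$ pairs, with a fixed convention for zero pairs. Let $\tilde\Psi_\nu$ be $\Psi_\nu\circ\operatorname{ang}$ times a fixed smooth cutoff. The cutoff has compact support, equals $1$ on the range of $p(\cdot)$, and vanishes near points with a zero pair. The bounds \eqref{eq:pieces} hold for $\tilde\Psi_\nu$ as well.

Fix $\nu$ and write $r=r_\nu$. Let $H=H_\nu$ be the least odd integer that is at least $M^4/r^2$. Split $KH$ consecutive actions into $K$ groups of size $H$, with means $\hat p_0,\dots,\hat p_{K-1}$. Form the sample-split Taylor estimator (cf.\ \cite{kolt})
\[
\sum_{i<K}\frac1{i!}\nabla^i\tilde\Psi_\nu(\hat p_0)[\hat p_1-\hat p_0,\dots,\hat p_i-\hat p_0].
\]
If all $\norm{\hat p_i-p(\theta)}\le r/M$, its magnitude is at most $C_1r^b$ for a constant $C_1$. Let $T_\nu$ be the estimator divided by $C_1r^b$ and clipped to $[-1,1]$. It depends on $\Psi_\nu$ only through an arbitrarily small neighborhood of the \emph{probe} $\operatorname{ang}(\hat p_0)$. We claim that
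\begin{equation}\label{eq:taylor}
\norm{C_1r^b\,\nabla\E_\theta T_\nu-\nabla\Psi_\nu(\theta)}\le CM^{2-K}.
\end{equation}

By Hoeffding's inequality, clipping has probability at most $Ce^{-cM^2}$. The estimator and the score are polynomially bounded in $M$, so clipping affects the gradient by less than any power of $1/M$.

Without clipping, the conditional mean given $\hat p_0$ is the Taylor polynomial at $\hat p_0$, evaluated at $p=p(\theta)$. The remainder is at most $Cr^b(M/r)^K\norm{\hat p_0-p}^K$. Its gradient in $p$ is at most $Cr^b(M/r)^K\norm{\hat p_0-p}^{K-1}$. The score of the first group has $L^2$ norm at most $\sqrt H$. So the gradient of the expected remainder is at most $Cr^b(M/r)^KH^{-(K-1)/2}\le Cr^{b-1}M^{2-K}$, which proves \eqref{eq:taylor}.

\textbf{Machines.} The environment runs one machine for each piece, in parallel. All start idle. At each step, an idle machine $\nu$ starts an \emph{episode} with probability $q_\nu$, independently of everything else. In an episode it records $KH_\nu$ actions, computes $T_\nu$, and emits $H_\nu$ signs. It then erases its memory and becomes idle. An episode lasts $L_\nu=(K+1)H_\nu$ steps. There are two types of machine.
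\begin{itemize}
\item A \emph{burst} machine draws one sign with mean $T_\nu$ and emits it $H_\nu$ times. At other times it outputs $0$. Put $\kappa_\nu=H_\nu$.
\item A \emph{diffuse} machine emits the string $o\in\{\pm1\}^{H_\nu}$ with probability $2^{-H_\nu}(1+T_\nu\operatorname{sign}\sum_io_i)$. At other times it outputs independent fair signs. Let $\kappa_\nu\asymp\sqrt{H_\nu}$ be the mean absolute sum of $H_\nu$ fair signs.
\end{itemize}
In both cases, the emitted signs have conditional expected sum $\kappa_\nu T_\nu$. Machine $*$ is diffuse if $\beta>3/2$. In all other cases we use burst machines.

Choose $q_\nu$ so that the episode rate is
\[
\omega_\nu:=\frac1{1/q_\nu+L_\nu}=M^{-4\beta-4}\,\frac{C_1r_\nu^b}{\kappa_\nu}.
\]
For burst machines, $b\ge2\beta$ gives $\omega_\nu L_\nu^{1+\beta}\le CM^{-4}$. For the diffuse machine, $b=2\beta+1$ gives $\omega_\nu L_\nu^{1+\beta}\le CM^{-2}$. So $q_\nu$ exists, $q_\nu\le2\omega_\nu$, and
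\begin{equation}\label{eq:q}
q_\nu L_\nu^{1+\beta}\le CM^{-2}.
\end{equation}

The \emph{latent state} lists each machine's timer, memory and current output $o^\nu$. It ranges over a finite set. The reward is $\frac12+\frac1{2W}\sum_\nu o^\nu$. By the renewal reward theorem,
\[
J(\theta)=\frac12+\frac{M^{-4\beta-4}}{2W}\sum_\nu C_1r_\nu^b\,\E_\theta T_\nu .
\]
Now use \eqref{eq:Psi} and \eqref{eq:taylor}, with $K=k+16$ and $\rho^{b-1}\ge M^{-k}$, and then \eqref{eq:sizes}. We obtain
\begin{equation}\label{eq:J}
\norm{\nabla J(\theta)}\ge M^{-4\beta-18}\rho^{b-1}\ge n^{-1/e(\beta)-\gamma}\quad\text{unless $\theta$ hits the last key.}
\end{equation}

\textbf{Ergodicity.} Couple a chain started at $s$ with a stationary one. Use the same actions and the same background fair signs. For each machine, run the two timers independently until both are idle, and identically afterwards.

From any start, a machine is busy $L_\nu$ steps later with probability at most $q_\nu L_\nu\le1/4$, because a new episode must have begun. The same bound holds in stationarity. So at time $t\ge1$, the two copies of machine $\nu$ differ with probability at most
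$(\one\{\nu\text{ busy in }s\}+q_\nu L_\nu)2^{-\lfloor t/L_\nu\rfloor}$. Since $2^{-\lfloor t/L\rfloor}\le C(L/t)^\beta$, Definition~\ref{def}(i) holds with
\[
V(s)=C\sum_\nu L_\nu^\beta\big(\one\{\nu\text{ busy in }s\}+q_\nu L_\nu\big).
\]
The timers ignore the actions. By \eqref{eq:q}, every learner has $\E V(s_t)\le CWM^{-2}\le1$. So the MDP is $(\beta,1)$-ergodic.

\textbf{State labels.} Append to the latent state a uniform element of $\{1,\dots,R\}$, redrawn at every step. Relabel the product space by a uniformly random permutation, which is part of the instance. This changes neither $J$ nor the ergodicity bounds.

Except with probability $(n+1)^2/R$, the appended elements are all distinct. In that case the observed labels form a uniform sequence of distinct labels, independent of the keys and of the machines' randomness. The learner could generate such a sequence itself. Take $R=100(n+1)^2$. At a cost of $1/100$ in probability, we may assume that the learner sees no states. We let it see the output of every machine, which determines the reward.

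\subsection{The Information Bound}

At every time, and for every machine, form the probe of the last $KH_\nu$ actions, whether or not the machine was recording them. List these probes chronologically and append $\hat\theta$. There are at most $nW+1$ probes. Each is a function of the learner's actions or output. By \eqref{eq:sizes} and $m=6k$,
\begin{equation}\label{eq:guess}
2N(nW+1)(2/M)^m=o(1).
\end{equation}

\textbf{Keys are found in order.} Define an experiment $\Pp_1$ with a counter $I$, initially $1$. When a probe hits key $I$, the counter increases by one. A machine that finishes recording computes $T_\nu$ from $\Psi_\nu^{[I]}$, using the counter just after its probe is processed. Call a probe \emph{premature} if it hits a key of index larger than the counter before processing.

By Lemma~\ref{lem:chain}(a), $\Pp_1$ and the true experiment can be coupled to agree until the first premature probe. By Lemma~\ref{lem:chain}(b), under $\Pp_1$ the keys beyond the counter are independent and uniform given the history. So \eqref{eq:guess} bounds the probability of a premature probe. Let $\mathcal E$ be the event that the counter passes the last key. Then
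\begin{equation}\label{eq:red}
\Pp(\hat\theta\text{ hits the last key})\le\Pp_1(\mathcal E)+1/100+o(1).
\end{equation}

\textbf{Without machine $*$, leaves must be guessed.} Let $\Pp_0$ be the same experiment as $\Pp_1$, but with $T_*=0$. Suppose the counter has just reached a leaf. Nothing so far has depended on that leaf. By Lemma~\ref{lem:chain}(b), the later probes do not depend on it either, up to and including the first one that hits it. So the conditional probability of passing it is at most $(nW+1)(2/M)^m\le1/2$. Therefore
\begin{equation}\label{eq:null}
\Pp_0(\mathcal E)\le2^{-N}.
\end{equation}

\textbf{Machine $*$ gives little information.} Condition on the keys and on the randomness of the learner and of all other machines. These have the same law in both experiments. Given them, the actions and the counter are determined by the past outputs of machine $*$. Let $\mathrm{KL}$ be the divergence of these outputs under $\Pp_1$ from those under $\Pp_0$, averaged over the conditioning.

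Suppose machine $*$ is a burst machine. Condition also on its timer. Each episode draws one sign, which is fair under $\Pp_0$, and so contributes at most $\log2$. Thus $\mathrm{KL}\le nq_*\le n\rho^{b+2}$.

Suppose machine $*$ is diffuse, and drop the index $*$. Fix a time $t$ and a history $x$ of its earlier outputs. For $0\le j<H$, consider the event $\mathcal A_j$ that the output $o_t$ is sign number $j+1$ of an emission. On this event the episode was triggered at a determined idle time $t_j$. We ignore those $j$ with $t_j<0$. Let
\[
P_j=\Pp_1(\text{idle at }t_j,\ o_{\le t_j}=x_{\le t_j})\,2^{-(t-1-t_j)}.
\]
The machine could instead have stayed idle from $t_j$ to $t$. Hence $\Pp_1(o_{<t}=x)\ge P_j(1-q)^{L}\ge P_j/2$.

The statistic $T\in[-1,1]$ of this episode is determined by $x$. Let $e_1,\dots,e_H$ be fair signs, with the first $j$ fixed to the last $j$ entries of $x$. Then
\[
\big|\E_1[o_t;\ \mathcal A_j,\ o_{<t}=x]\big|=P_j\,q\,|T|\,\Big|\E\Big[e_{j+1}\operatorname{sign}\sum_ie_i\Big]\Big|\le\frac{CP_jq}{\sqrt{H-j}} .
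\]
The inequality holds because the last expectation is the probability that the signs other than $e_{j+1}$ sum to zero, and $H-j-1$ of them are free. Outside the events $\mathcal A_j$, the sign $o_t$ is fair. Summing over $j$ gives
\[
|\E_1[o_t\mid o_{<t}=x]|\le Cq\sqrt H\le CM^{-4\beta-4}\rho^b\le\rho^b .
\]
A sign with mean $a$ has divergence at most $a^2$ from a fair sign. By the chain rule, $\mathrm{KL}\le n\rho^{2b}$.

\textbf{Conclusion.} In both cases, $N=\rho^{-b}$ and \eqref{eq:M} give $\mathrm{KL}\le N/10$. Data processing and \eqref{eq:null} yield
\[
\Pp_1(\mathcal E)\le\frac{\mathrm{KL}+\log2}{N\log2}\le\frac14 .
\]
By \eqref{eq:red}, $\hat\theta$ hits the last key with probability at most $1/2$, on average over keys and labelings. So the same holds for some fixed keys and labeling. For that MDP, \eqref{eq:J} proves the theorem.\qed

\end{document}
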